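\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myprob}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tl}{\mathtt{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\MRA}{\mathsf{MRA}}

\title{On the Number of Hamilton-Jacobi Equations\\ for Multiple Reach-Avoid Tasks under Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
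We study how many Hamilton-Jacobi (HJ) equations are needed for a \emph{multiple reach-avoid} (MRA) task. In such a task, a control- and disturbance-affine system must visit $N$ targets in order within a finite horizon, respecting a separate safe region on the way to each. Chen, Li and Yin proposed a cascade of $N$ equations. Under disturbance, the cascade is known to be exact when the safe regions increase along the task, and it can fail otherwise. For arbitrary open time-varying regions, we characterize the states from which the task can be enforced with a positive margin by the least supersolution of $w$ coupled scalar HJ equations on the original state space. The number $w$ is the width of a finite order determined by the safe regions. If these regions are pairwise comparable under inclusion, in whatever order they occur, then one equation suffices for every $N$. In the worst case, $w=\binom{N}{\lfloor N/2\rfloor}$. From every such state, a sample-and-hold controller with $w$ modes and a small enough sampling period completes the task, without any differentiability assumption. Finally, we consider time-invariant tasks whose regions can be visited separately from a common point. For each of them, in the worst case over systems with two additional state variables, neither the number of pointwise coupled HJ equations nor the number of controller modes can be smaller than $w$.
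\end{abstract}

\section{Introduction}

\subsection{Motivations}
Many missions of autonomous systems consist of several legs, each with its own goal and its own constraint. Chen, Li and Yin \cite{CLY} formalized them as \emph{multiple reach-avoid} (MRA) tasks, with targets $\cT_1,\dots,\cT_N$ and safe regions $\cG_1,\dots,\cG_N$. Their main theorem describes the feasible set by a cascade of $N$ Hamilton-Jacobi (HJ) variational inequalities of the type in \cite{Fisac}, where each solution enters the target of the next problem.

Hirsch, Sharpless and Herbert \cite{HSH} have since shown that this theorem needs a hypothesis when a disturbance is present. They proved that the cascade is exact if the constraints never become stricter, and gave a counterexample with $N=2$ and $\cG_2\subsetneq\cG_1$. The reason for the failure is that the arrival times in an MRA task may be selected after the whole trajectory is known. The cascade must decide on the spot whether a visit to a target counts.

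Two questions follow. The first is what should replace the cascade for general safe regions. The second is how many equations are needed, since each is expensive to solve. We show that one combinatorial invariant of the safe regions governs both.

\subsection{Our Results}
We consider open regions and feasibility with a positive margin. To the safe regions we attach a finite order, and we call its width $w$ the \emph{width of the task}. Our contributions are as follows.
\begin{itemize}
\item For arbitrary safe regions, the feasible set is a super-level set of one component of the least supersolution of $w$ coupled scalar HJ equations (Theorem~\ref{thm:main}). No state variable is added.
\item A recursion with $w$ max--min operations per state and time step gives a sample-and-hold controller with $w$ modes (Theorem~\ref{thm:control}). It succeeds from every feasible state once the sampling period is small, with a bound that does not depend on $N$. The synthesis in \cite{CLY} assumes differentiable value functions and the existence of a Lipschitz feedback. We need neither.
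\item We have $w=1$ exactly when every list $\cG_i,\dots,\cG_j$ of consecutive safe regions has a largest member (Theorem~\ref{thm:width}). This includes the increasing case of \cite{HSH}, where one equation now replaces $N$, and also the counterexample of \cite{HSH}. The largest possible width is $\binom{N}{\lfloor N/2\rfloor}$.
\item For time-invariant tasks whose regions can be visited separately from a common point, $w$ is optimal in the worst case over systems with two additional state variables (Theorem~\ref{thm:lower}). This holds for pointwise coupled HJ equations, in the sense of Definition~\ref{def:rep}, and for controller modes. In particular, for $N\ge4$ no repair of the cascade within this class can handle all tasks with $N$ equations.
\end{itemize}

\subsection{Related Works}
The closest works are \cite{CLY} and \cite{HSH}. Value decompositions for other two-player tasks appear in \cite{HSHdual,HSLH}, and for one-player discrete-time tasks in \cite{Sharpless}. These methods compute one function for each subtask. In contrast, one of our functions stores a whole chain of subtasks in its level sets. This uses the principle behind level set methods \cite{OS}, that a positively homogeneous HJ equation moves all level sets by the same law. The price is that we obtain feasible sets, whereas \cite{HSH} obtains the full robustness value under its monotonicity hypothesis. Our use of open regions and strict inequalities follows \cite{Level}.

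Our work is also related to games on graphs. Colcombet, Fijalkow and Horn \cite{CFH} proved that the memory needed for a safety objective is the width of its set of left quotients; see \cite{BFRV} for regular objectives. The idea of ordering residual tasks and remembering only a chain comes from that line of work. We apply it to the subset construction \cite{RS} of an MRA task, compute the resulting width, and show that it also counts HJ equations in continuous time. Our estimates for differential games use the extremal aiming method of Krasovskii and Subbotin \cite{KS}; see also \cite{Card}.

\subsection{Organizations}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:prob} states the problem. Section~\ref{sec:value} characterizes the feasible set, and Section~\ref{sec:control} constructs the controller. Section~\ref{sec:number} evaluates the width and proves the lower bounds. Section~\ref{sec:cases} gives examples and Section~\ref{sec:con} concludes.

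\section{Preliminary}\label{sec:pre}
\textbf{Notations:} For integers, $[i:j]=\{i,\dots,j\}$ and $[N]=[1:N]$. We fix a horizon $T>0$ and write $z=(x,t)$ for points of $Z=\R^n\times[0,T]$. The Euclidean norm is $|\cdot|$, and topological notions are relative to $Z$. For an open set $E\subseteq Z$, let
\[
h_E(z)=\min\{1,\operatorname{dist}(z,Z\setminus E)\},\qquad h_Z\equiv1 .
\]
This function is $1$-Lipschitz and is positive exactly on $E$.

\subsection{System and Trajectories}
As in \cite{CLY}, the system is
\begin{equation}\label{eq:sys}
\dot x=F(x,t,u,d)=f(x,t)+g(x,t)u+p(x,t)d,\qquad u\in\cU,\ d\in\cD .
\end{equation}
The sets $\cU,\cD$ are nonempty and compact, and $f,g,p$ are bounded, Lipschitz in $x$ and uniformly continuous in $t$. We fix constants $B,L$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\[
|F|\le B,\qquad |F(x,t,u,d)-F(x',t',u,d)|\le L|x-x'|+\omega(|t-t'|).
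\]
The Hamiltonian is $H(z,q)=\max_{u\in\cU}\min_{d\in\cD}q\cdot F(z,u,d)$.

Let $\mathbb U_{[t,s]}$ and $\mathbb D_{[t,s]}$ be the measurable control and disturbance functions on $[t,s]$, and let $\xi_{x,t}^{\bu,\bd}$ be the trajectory from $(x,t)$. A map $\gamma:\mathbb U_{[t,T]}\to\mathbb D_{[t,T]}$ is \emph{non-anticipative} if, for every $s$, controls that agree a.e.\ on $[t,s]$ have images that agree a.e.\ on $[t,s]$. The set of these strategies is $\Gamma_{[t,T]}$, and $\xi^{\bu,\gamma}_{x,t}$ stands for $\xi^{\bu,\gamma[\bu]}_{x,t}$.

\subsection{Chains and Antichains}
In a partial order, a \emph{chain} is a set of pairwise comparable elements and an \emph{antichain} is a set of pairwise incomparable elements. The \emph{width} is the largest size of an antichain. Dilworth's theorem \cite{Dilworth} states that a finite partial order of width $w$ can be partitioned into $w$ chains. Sperner's theorem \cite{Sperner} states that the subsets of $[N]$, ordered by inclusion, have width $\binom N{\lfloor N/2\rfloor}$.

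\section{Problem Formulation}\label{sec:prob}
An MRA task consists of open targets $\cT_1,\dots,\cT_N\subseteq Z$ and open safe regions $\cG_1,\dots,\cG_N\subseteq Z$. In \emph{stage} $i$, the system has to stay in $\cG_i$ until it visits $\cT_i$. Stage $N+1$ means that the task is complete, and we set $\cG_{N+1}=Z$.

For a continuous path $\xi:[t,s]\to\R^n$ and stages $i\le j$, the margin with which $\xi$ leads from $i$ to $j$ is
\begin{equation}\label{eq:rho}
\rho_{i,j}(\xi)=\max_{t=\tau_{i-1}\le\dots\le\tau_j=s}\min\Big\{\min_{i\le l<j}h_{\cT_l}(\xi(\tau_l),\tau_l),\ \min_{i\le l\le j}\ \min_{\tau\in[\tau_{l-1},\tau_l]}h_{\cG_l}(\xi(\tau),\tau)\Big\}.
\end{equation}
For $S\subseteq[N+1]$, let $\rho_{S,j}=\max\{\rho_{i,j}\mid i\in S,\ i\le j\}$, with $\max\emptyset=0$, and let $\rho_S=\rho_{S,N+1}$. A trajectory satisfies the task in the sense of \cite{CLY} if and only if $\rho_{\{1\}}(\xi)>0$. We define
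\begin{equation}\label{eq:V}
V_S(x,t)=\inf_{\gamma\in\Gamma_{[t,T]}}\ \sup_{\bu\in\mathbb U_{[t,T]}}\rho_S(\xi_{x,t}^{\bu,\gamma}),\qquad
\MRA(t)=\{x\mid V_{\{1\}}(x,t)>0\},
\end{equation}
and call $\MRA(t)$ the \emph{feasible set}.

\begin{myprob}
Given system \eqref{eq:sys} and an MRA task,
\begin{itemize}
\item[(1)] characterize $\MRA(t)$ by as few scalar HJ equations on $Z$ as possible;
\item[(2)] for $x_0\in\MRA(0)$, find a controller with as few modes as possible that completes the task under every disturbance.
\end{itemize}
\end{myprob}

\begin{remark}\label{rem:level}
Suppose that the regions are the strict zero super-level sets of other continuous functions, and let $\widetilde V$ be the value of the task computed from those functions. Then $\widetilde V>0$ if and only if $V_{\{1\}}>0$, because the trajectories from a given point stay in a compact set. Shifting the functions by $\lambda$ gives $\{\widetilde V>\lambda\}$ in the same way. The feasible set in \cite{CLY} is defined with closed regions and lies between $\{\widetilde V>0\}$ and $\{\widetilde V\ge0\}$. It can differ from the latter set already for a single target \cite{Level}.
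\end{remark}

\section{Value Function Computation}\label{sec:value}
Our construction has three steps.
\begin{enumerate}
\item \textbf{Sets of stages.} We track all stages that are consistent with the past, so that no arrival time has to be fixed in advance.
\item \textbf{Chain decomposition.} We order these sets by the difficulty of the remaining task and split the order into $w$ chains.
\item \textbf{One function per chain.} The feasible sets along a chain are nested, so they are the super-level sets of one function.
\end{enumerate}

\subsection{Sets of Stages and Their Order}
For $z\in Z$, define
\[
K(z)=\{i\in[N]\mid z\notin\cG_i\},\qquad A(z)=\{i\in[N]\mid z\in\cT_i\cap\cG_i\},
\]
and let $\cK=\{K(z)\mid z\in Z\}$. The \emph{letters} are symbols $\tl_1,\dots,\tl_N$ and the sets $K\in\cK$. They act on sets $S\subseteq[N+1]$ by
\[
S\cdot\tl_i=\begin{cases}S\cup\{i+1\}&\text{if }i\in S,\\ S&\text{otherwise,}\end{cases}
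\qquad\qquad S\cdot K=S\setminus K .
\]
A word $\sigma$ acts letter by letter. Equivalently, $S\cdot\sigma$ is the set of final stages of the \emph{runs} on $\sigma$ that start in $S$. A run may move from $i$ to $i+1$ when it reads $\tl_i$, keeps its stage otherwise, and must not be at a stage in $K$ when it reads $K$.

The word $\sigma$ is \emph{accepted from} $S$ if $N+1\in S\cdot\sigma$. We write $S\preceq S'$ if every word accepted from $S$ is accepted from $S'$, and $S\sim S'$ if also $S'\preceq S$. Clearly,
\begin{equation}\label{eq:mono}
S\subseteq S'\ \Rightarrow\ S\preceq S'\ \Rightarrow\ S\cdot\sigma\preceq S'\cdot\sigma .
\end{equation}
Let $\cS$ be the family of all sets $\{1\}\cdot\sigma$. A member of $\cS$ is \emph{proper} if it is nonempty and does not contain $N+1$. A proper set accepts $\tl_1\cdots\tl_N$ and rejects the empty word. It therefore lies strictly above $\emptyset$ and strictly below every set containing $N+1$.

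\begin{mydef}[Width]
The \emph{width} $w$ of the task is the largest number of proper sets that are pairwise incomparable under $\preceq$.
\end{mydef}

The width depends only on $N$ and $\cK$. By Dilworth's theorem, we can fix $w$ chains of proper sets
\[
S_{c,1}\succ S_{c,2}\succ\dots\succ S_{c,m_c},\qquad c\in[w],
\]
such that each proper set $S$ is equivalent to exactly one listed set, denoted by $S_{c(S),j(S)}$. Let $\mathcal Y=\prod_{c}[0:m_c]$. A vector $y\in\mathcal Y$ \emph{marks} $S\in\cS$ if $N+1\in S$, or if $S$ is proper and $y_{c(S)}\ge j(S)$.

We next relate words to paths. For $r\in(0,1]$ and $z\in Z$, let $Z_r(z)=\{z'\in Z\mid|z'-z|\le r\}$. The word $\sigma_r(z)$ lists first the letters $\tl_i$ with $i\in\bigcap_{z'\in Z_r(z)}A(z')$, in increasing order of $i$, and then the finitely many letters $K(z')$ with $z'\in Z_r(z)$.

\begin{mylem}\label{lem:sample}
Let $\xi:[t,s]\to\R^n$ be $B$-Lipschitz, and let $t=t_0<\dots<t_M=s$ have steps at most $r/(2+2B)$. Put $z_k=(\xi(t_k),t_k)$ and $\sigma=\sigma_r(z_0)\cdots\sigma_r(z_M)$. Then, for all $S$ and $j$,
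\[
\rho_{S,j}(\xi)>2r\ \Rightarrow\ j\in S\cdot\sigma\ \Rightarrow\ \rho_{S,j}(\xi)\ge r/2 .
\]
\end{mylem}
\begin{proof}
Two points of the graph of $\xi$ whose times lie in the same step are at distance at most $r/2$.

Suppose that $\rho_{i,j}(\xi)>2r$ with $i\in S$, and take maximizing times $\tau_l$ in \eqref{eq:rho}. Let $k_l$ be the largest $k$ with $t_k\le\tau_l$. Then $h_{\cG_l}(z_k)>r$ for $l\in[i:j]$ and $k\in[k_{l-1}:k_l]$, and $h_{\cT_l}(z_{k_l})>r$ for $l\in[i:j-1]$. So the factors $\sigma_r(z_k)$ with $k\in[k_{l-1}:k_l]$ do not delete $l$, and $\sigma_r(z_{k_l})$ contains $\tl_l$ if $l<j$. Moving at these letters gives a run from $i$ to $j$. Several moves in one factor are possible because its target letters are in increasing order.

Conversely, take a run from $i\in S$ to $j$. For $i\le l<j$, let $k_l$ be the index of the factor in which it leaves $l$, and put $k_{i-1}=0$ and $k_j=M$. In each factor with index $k\in[k_{l-1}:k_l]$, the run either reads $\tl_l$ or reads all deletion letters at stage $l$. In both cases $h_{\cG_l}(z_k)\ge r$. Also $h_{\cT_l}(z_{k_l})\ge r$ for $i\le l<j$. The times $\tau_l=t_{k_l}$ now give $\rho_{i,j}(\xi)\ge r/2$.
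\end{proof}

If a path $\pi$ is followed by a path $\xi$, then splitting \eqref{eq:rho} at a stage that is active at the junction gives
\begin{equation}\label{eq:concat}
\rho_{S,j}(\pi\xi)=\max_{l\le j}\min\{\rho_{S,l}(\pi),\rho_{l,j}(\xi)\}.
\end{equation}

\begin{mylem}\label{lem:V}
Each $V_S$ is continuous. If $S\preceq S'$, then $V_{S'}\ge V_S/4$.
\end{mylem}
\begin{proof}
The functional $\rho_S$ is $1$-Lipschitz for the uniform norm, so $V_S$ is $e^{LT}$-Lipschitz in $x$. Let $t<s$. Restricting a trajectory from $[t,T]$ to $[s,T]$ changes $\rho_S$ by at most $(1+B)(s-t)$. A strategy on $[s,T]$ extends to $[t,T]$ by playing a fixed disturbance first. A strategy on $[t,T]$ induces one on $[s,T]$ by prefixing a fixed control. In both cases, the corresponding trajectories from $(x,t)$ and $(x,s)$ differ by at most $Be^{LT}(s-t)$ on $[s,T]$. Hence $V_S$ is Lipschitz in $t$.

If $S\preceq S'$ and $\rho_S(\xi)>2r$, then Lemma~\ref{lem:sample} gives $\rho_{S'}(\xi)\ge r/2$. Thus $\rho_{S'}\ge\rho_S/4$ on trajectories.
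\end{proof}

We define the candidate solution $v^\star:Z\to\mathcal Y$ by
\begin{equation}\label{eq:vstar}
v^\star_c(z)=\#\{j\in[m_c]\mid V_{S_{c,j}}(z)>0\}.
\end{equation}
By Lemma~\ref{lem:V}, its components are lower semicontinuous, and for all $S\in\cS$,
\begin{equation}\label{eq:marks}
v^\star(z)\text{ marks }S\quad\Leftrightarrow\quad V_S(z)>0 .
\end{equation}

\subsection{The Coupled Equations}
Let $\alpha_z(S)=S\cup\{i+1\mid i\in S\cap A(z)\}$. This is the action of the letters $\tl_i$, $i\in A(z)$, in decreasing order, so $\alpha_z$ preserves $\preceq$. For $y\in\mathcal Y$, define
\begin{align*}
R_c(z,y)&=\#\{j\in[m_c]\mid \alpha_z(S_{c,j})\succeq S'\text{ for some $S'\in\cS$ marked by }y\},\\
\ell_c(z,y)&=\min\{j\in[y_c:m_c]\mid j=m_c\ \text{ or }\ S_{c,j+1}\setminus K(z)\sim S_{c,j+1}\}.
\end{align*}
Both maps are finite tables. They depend on $z$ only through the regions that contain it, and they do not depend on the dynamics. The map $R_c\ge y_c$ credits the targets visited at $z$. The floor $\ell_c$ skips the levels that are weakened by a constraint violated at $z$. Our system is
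\begin{equation}\label{eq:HJ}
\max\Big\{\partial_t\tilde v_c+H(z,\nabla_x\tilde v_c),\ R_c(z,v)-v_c\Big\}=0,\qquad c\in[w],
\end{equation}
where $\tilde v_c=\max\{v_c,\ell_c\}$ and the floor is frozen at the point under consideration. The precise meaning is as follows.

\begin{mydef}[Supersolutions]\label{def:super}
A map $v:Z\to\mathcal Y$ with lower semicontinuous components is a \emph{supersolution} of \eqref{eq:HJ} if the following hold for all $c\in[w]$ and $z=(x,t)\in Z$.
\begin{itemize}
\item[(S1)] $R_c(z,v(z))\le v_c(z)$.
\item[(S2)] If $t<T$, $\varphi$ is $C^1$, and $z'\mapsto\max\{v_c(z'),\ell_c(z,v(z))\}-\varphi(z')$ has a local minimum at $z$, then $\partial_t\varphi(z)+H(z,\nabla_x\varphi(z))\le0$.
\end{itemize}
\end{mydef}

There is one differential inequality for each component at each point. If $z$ lies in all safe regions, then $\ell_c(z,v(z))=v_c(z)$ and (S2) is the usual viscosity inequality for $v_c$.

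\begin{mypro}\label{prop:super}
The map $v^\star$ is a supersolution of \eqref{eq:HJ}.
\end{mypro}
\begin{proof}
(S1) Let $j$ be counted in $R_c(z,v^\star(z))$, and put $S=S_{c,j}$. By \eqref{eq:marks} and Lemma~\ref{lem:V}, $V_{\alpha_z(S)}(z)>0$. For $i\in S\cap A(z)$ and a trajectory $\xi$ from $z$, the choice $\tau_i=t$ gives
\[
\rho_{\{i\}}(\xi)\ge\min\{h_{\cT_i}(z),h_{\cG_i}(z),\rho_{\{i+1\}}(\xi)\}.
\]
Hence $\rho_S(\xi)\ge\min\{\mu,\rho_{\alpha_z(S)}(\xi)\}$ with $\mu>0$ independent of $\xi$. So $V_S(z)>0$, and $j$ is counted in \eqref{eq:vstar}.

(S2) Put $\ell=\ell_c(z,v^\star(z))\ge v_c^\star(z)$. Suppose that $\varphi$ is as in (S2) but $\partial_t\varphi(z)+H(z,\nabla_x\varphi(z))>0$. Let $u_0$ attain the maximum in $H$. By continuity, there are $\theta>0$ and $s\in(t,T]$ such that, on $[t,s]$, every trajectory from $z$ with control $u_0$ has the following properties:
\begin{itemize}
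\item its graph stays in a fixed compact neighborhood on which $z$ is a minimizer;
\item $\varphi$ increases along it at rate at least $\theta$;
\item $h_{\cG_i}\ge\theta$ along it for all $i\notin K(z)$.
\end{itemize}
Let $E$ be the closure of the set of endpoints $(\xi(s),s)$. On $E$ we have $\varphi>\varphi(z)$, hence $\max\{v_c^\star,\ell\}>\ell$, hence $v^\star_c\ge\ell+1$. In particular $\ell<m_c$. By the definition of $\ell_c$, the set $S=S_{c,\ell+1}\setminus K(z)$ is equivalent to $S_{c,\ell+1}$. Since $E$ is compact, $V_S>\mu$ on $E$ for some $\mu>0$.

Given $\gamma\in\Gamma_{[t,T]}$, apply $u_0$ on $[t,s)$. This leads to a point of $E$, and $\gamma$ induces a strategy in $\Gamma_{[s,T]}$. Against it, some control achieves $\rho_S>\mu$ from that point. By \eqref{eq:concat}, the whole trajectory has $\rho_S\ge\min\{\theta,\mu\}$. Thus $V_S(z)>0$ and $v^\star_c(z)\ge\ell+1$, which is a contradiction.
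\end{proof}

Next, we show that every supersolution yields a strategy for the disturbance.

\begin{mypro}\label{prop:least}
Let $v$ be a supersolution and $S\in\cS$. If $v(z_0)$ does not mark $S$, then $V_S(z_0)=0$.
\end{mypro}
\begin{proof}
For $Q\in\cS$, let $\Lambda_Q=\{z\mid v(z)\text{ does not mark }Q\}$. This set is closed, and it is empty if $N+1\in Q$.

\emph{Step 1: updating the set of stages.} We claim that
\begin{equation}\label{eq:jump}
\hat z\in\Lambda_Q,\quad|z-\hat z|\le r\quad\Rightarrow\quad\hat z\in\Lambda_{Q\cdot\sigma_r(z)} .
\end{equation}
Each letter $\lambda$ of $\sigma_r(z)$ is a deletion letter or a letter $\tl_i$ with $i\in A(\hat z)$. So $Q\cdot\lambda\subseteq\alpha_{\hat z}(Q)$. Suppose that $v(\hat z)$ marks $Q\cdot\lambda$. Then $Q$ is nonempty, and hence proper because $\hat z\in\Lambda_Q$. By \eqref{eq:mono}, all $j\le j(Q)$ are counted in $R_{c(Q)}(\hat z,v(\hat z))$. By (S1), $v(\hat z)$ marks $Q$, which is false. Thus $\hat z\in\Lambda_{Q\cdot\lambda}$, and \eqref{eq:jump} follows letter by letter.

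\emph{Step 2: the strategy.} Fix $r\in(0,1]$ and write $z_0=(x_0,t_0)$. We construct a strategy under which the sampled word of every trajectory is rejected from $S$. Lemma~\ref{lem:sample} then gives $V_S(z_0)\le2r$, which suffices. If $t_0=T$, rejection follows from \eqref{eq:jump}. Otherwise, take a uniform grid $t_0<\dots<t_M=T$ with step $\Delta\le r/(2+2B)$, and put
\[
\eta=\frac r{2+B},\qquad\kappa=\Delta^{-1/2}\ge1,\qquad\|(x,t)\|^2=|x|^2+\kappa t^2 .
\]
Let $z_k=(x_k,t_k)$ be the sampled points, $Q_0=S$, and $Q_{k+1}=Q_k\cdot\sigma_r(z_k)$. Let $e_k$ be the squared $\|\cdot\|$-distance from $z_k$ to $\Lambda_{Q_k}$, so that $e_0=0$.

Suppose that $k<M$ and $e_k\le\eta^2$. By \eqref{eq:jump}, a $\|\cdot\|$-nearest point $\hat z=(\hat x,\hat t)$ to $z_k$ in $\Lambda_{Q_{k+1}}$ exists and satisfies $\|z_k-\hat z\|^2\le e_k$. In two cases, the word is rejected whatever happens later, and the disturbance plays a constant from then on. The first is $Q_{k+1}=\emptyset$. The second is $\hat t=T$. Indeed, then $T-t_k\le\eta$, so all later sampled points are within $(2+B)\eta=r$ of $\hat z$, and \eqref{eq:jump} gives $\hat z\in\Lambda_{Q_{M+1}}$.

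In the remaining case, $\hat t<T$ and $Q_{k+1}\sim S_{c,j}$ for some $c,j$. The letter $K(\hat z)$ is among the final letters of $\sigma_r(z_k)$, so $Q_{k+1}\cap K(\hat z)=\emptyset$. By \eqref{eq:mono}, $S_{c,j}\setminus K(\hat z)\sim S_{c,j}$. Since $v_c(\hat z)<j$, the floor $\ell=\ell_c(\hat z,v(\hat z))$ is less than $j$.

Take $\varphi=-\|\cdot-z_k\|^2$. A point with $v_c\le\ell$ lies in $\Lambda_{Q_{k+1}}$, so $\varphi\le\varphi(\hat z)$ there. At all other points, $v_c\ge\ell+1$. Hence $\max\{v_c,\ell\}-\varphi$ has a local minimum at $\hat z$, and (S2) gives
\[
\kappa(t_k-\hat t)+H(\hat z,x_k-\hat x)\le0 .
\]
Let $d_k$ minimize $(x_k-\hat x)\cdot p(\hat z)d$ over $\cD$. Then
\begin{equation}\label{eq:aim}
\kappa(t_k-\hat t)+(x_k-\hat x)\cdot F(\hat z,u,d_k)\le0\qquad\text{for all }u\in\cU .
\end{equation}
The disturbance holds $d_k$ on $[t_k,t_{k+1})$. With fixed rules for all choices, this strategy is non-anticipative.

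\emph{Step 3: the estimate.} We have $|x_k-\hat x|\le1$ and $|t_k-\hat t|\le\Delta^{1/4}$. During the step, the velocity differs from $F(\hat z,\bu(\tau),d_k)$ by at most $L|x_k-\hat x|+LB\Delta+\omega(2\Delta^{1/4})$. Expanding $\|z_{k+1}-\hat z\|^2$ and using \eqref{eq:aim}, we get
\[
e_{k+1}\le(1+2L\Delta)e_k+\Delta\,\varepsilon(\Delta),\qquad
\varepsilon(\Delta)=2LB\Delta+2\omega(2\Delta^{1/4})+B^2\Delta+\Delta^{1/2}.
\]
Choose $\Delta$ so small that $Te^{2LT}\varepsilon(\Delta)\le\eta^2$. By induction, $e_k\le\eta^2$ until one of the two cases above occurs or $k=M$. If $k=M$, then \eqref{eq:jump} shows that $\Lambda_{Q_{M+1}}\ne\emptyset$. So the word is rejected in all cases.
\end{proof}

Proposition~\ref{prop:least} and \eqref{eq:marks} show that $v\ge v^\star$ for every supersolution $v$. Together with Proposition~\ref{prop:super}, this proves our main result.

\begin{mythm}\label{thm:main}
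For system \eqref{eq:sys} and any MRA task with open regions and width $w$, the $w$ equations \eqref{eq:HJ} have a least supersolution, namely $v^\star$. With $c=c(\{1\})$ and $j=j(\{1\})$,
\[
x\in\MRA(t)\quad\Leftrightarrow\quad v^\star_c(x,t)\ge j\qquad\text{for all }(x,t)\in Z .
\]
\end{mythm}

\section{Control Synthesis Procedure}\label{sec:control}
We now give a time-discrete counterpart of \eqref{eq:HJ}, which also produces the controller. Let $\Delta=T/M$ and $t_k=k\Delta$, and assume that $r=2(1+B)\Delta\le1$.

In the offline stage, set $\bar v^M\equiv0$ and compute, backward in $k$,
\begin{align}
v^k_c(x)&=\#\{j\in[m_c]\mid\bar v^k(x)\text{ marks }S_{c,j}\cdot\sigma_r(x,t_k)\},&&k\le M,\label{eq:look}\\
\bar v_c^k(x)&=\max_{u\in\cU}\ \min_{\bd\in\mathbb D_{[t_k,t_{k+1}]}}v_c^{k+1}\big(\xi_{x,t_k}^{u,\bd}(t_{k+1})\big),&&k<M.\label{eq:back}
\end{align}
The control in \eqref{eq:back} is constant. The extrema are attained because the functions take finitely many values. Only the $w$ operations \eqref{eq:back} involve the dynamics.

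In the online stage, the controller stores a mode $c\in[w]$, initially $c(\{1\})$. At time $t_k<T$ and state $x$, it performs the following steps.
\begin{itemize}
\item \textbf{Decoding.} Form $Q=S_{c,j}\cdot\sigma_r(x,t_k)$, where $j=v_c^k(x)$.
\item \textbf{Mode update.} Replace $c$ by $c(Q)$.
\item \textbf{Input selection.} Hold until $t_{k+1}$ an input that attains the maximum in \eqref{eq:back} for the new mode.
\end{itemize}
If $j=0$ or $Q$ is not proper, the controller keeps its mode and applies a fixed input.

\begin{mylem}\label{lem:rec}
The families marked by $v^k(x)$ and by $\bar v^k(x)$ are upward closed in $(\cS,\preceq)$. Moreover, for $S\in\cS$:
\begin{itemize}
\item[(a)] $v^k(x)$ marks $S$ if and only if $\bar v^k(x)$ marks $S\cdot\sigma_r(x,t_k)$;
\item[(b)] for $k<M$, $\bar v^k(x)$ marks $S$ if and only if there is $u\in\cU$ such that $v^{k+1}(\xi^{u,\bd}_{x,t_k}(t_{k+1}))$ marks $S$ for all $\bd$.
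\end{itemize}
\end{mylem}
\begin{proof}
Both equivalences are trivial if $S$ is not proper. For proper $S$, (b) is \eqref{eq:back} read at level $j(S)$. We prove the rest by backward induction. The vector $\bar v^M=0$ marks only the sets containing $N+1$, which form an upward closed family. Suppose that the family of $\bar v^k(x)$ is upward closed for all $x$. By \eqref{eq:mono}, the indices counted in \eqref{eq:look} form an initial segment, and (a) follows. By (a) and \eqref{eq:mono}, the family of $v^k(x)$ is upward closed. By (b), so is the family of $\bar v^{k-1}(x)$.
\end{proof}

\begin{mythm}\label{thm:control}
There is a constant $C$, depending only on $B,L,T$, such that the following hold for every MRA task with open regions and every $\Delta=T/M\le1/(2+2B)$.
\begin{itemize}
\item[(a)] If $v^0(x_0)$ marks $\{1\}$, then the controller completes the task from $x_0$ with margin at least $(1+B)\Delta$ under every disturbance, and $x_0\in\MRA(0)$.
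\item[(b)] If $V_{\{1\}}(x_0,0)>C(\sqrt\Delta+\omega(\Delta))$, then $v^0(x_0)$ marks $\{1\}$.
\end{itemize}
In particular, from every $x_0\in\MRA(0)$ the controller succeeds for all sufficiently small $\Delta$.
\end{mythm}
\begin{proof}
(a) Let $z_k=(x_k,t_k)$ be the sampled points and $c_k$ the mode before the update at $t_k$. Put $Q_0=\{1\}$ and $Q_{k+1}=Q_k\cdot\sigma_r(z_k)$. We claim that, for $k\le M$, either $N+1\in Q_k$, or
\[
j_k:=v^k_{c_k}(x_k)\ge1\quad\text{and}\quad Q_k\succeq S_{c_k,j_k}.
\]
The second alternative holds for $k=0$, and the first persists once it holds. Suppose that the second holds at $k$, and put $Q=S_{c_k,j_k}\cdot\sigma_r(z_k)$. Then $Q_{k+1}\succeq Q$, and $\bar v^k(x_k)$ marks $Q$ by Lemma~\ref{lem:rec}. If $N+1\in Q$, then $N+1\in Q_{k+1}$. Otherwise $Q$ is proper and $k<M$. In that case $c_{k+1}=c(Q)$, and the selected input ensures $j_{k+1}\ge j(Q)$. Hence $Q_{k+1}\succeq Q\succeq S_{c_{k+1},j_{k+1}}$.

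This proves the claim and, for $k=M$, shows that $N+1\in Q_{M+1}$. Lemma~\ref{lem:sample} gives the margin $r/2$. Against a non-anticipative strategy, the controller generates a control function interval by interval, so $V_{\{1\}}(x_0,0)\ge r/2$.

(b) Suppose that $v^0(x_0)$ does not mark $\{1\}$. Alongside the true trajectory $\xi$, the disturbance simulates a guide trajectory $\zeta$ of \eqref{eq:sys} from $x_0$. Put $\hat z_k=(\zeta(t_k),t_k)$, $Q_0=\{1\}$ and $Q_{k+1}=Q_k\cdot\sigma_r(\hat z_k)$. We maintain that $v^k(\zeta(t_k))$ does not mark $Q_k$.

At time $t_k<T$, let $q_k=\xi(t_k)-\zeta(t_k)$. Choose $u_k$ maximizing $q_k\cdot g(\hat z_k)u$ and $d_k$ minimizing $q_k\cdot p(\hat z_k)d$. The true system receives the disturbance $d_k$. The guide receives the control $u_k$ and a disturbance function that preserves the invariant, which exists by Lemma~\ref{lem:rec}. This defines a non-anticipative strategy, and
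\[
q_k\cdot\big(F(\hat z_k,u,d_k)-F(\hat z_k,u_k,d)\big)\le0\qquad\text{for all }u\in\cU,\ d\in\cD .
\]
With $\beta=2LB\Delta+2\omega(\Delta)$, it follows that
\begin{align*}
|q_{k+1}|^2&\le|q_k|^2+2\Delta|q_k|(L|q_k|+\beta)+4B^2\Delta^2\\
&\le(1+(2L+1)\Delta)|q_k|^2+\Delta(\beta^2+4B^2\Delta).
\end{align*}
Hence $|q_k|^2\le Te^{(2L+1)T}(\beta^2+4B^2\Delta)$ for all $k$. The invariant at $k=M$ gives $N+1\notin Q_{M+1}$, so $\rho_{\{1\}}(\zeta)\le2r$ by Lemma~\ref{lem:sample}. Therefore, for every control function,
\[
\rho_{\{1\}}(\xi)\le2r+2B\Delta+\max_k|q_k|\le C(\sqrt\Delta+\omega(\Delta)).\qedhere
\]
\end{proof}

\begin{remark}
For $w=1$, the input depends only on the sampled state and time. The controller need not remember which targets have been visited. It acts as if it had made the least progress from which success is still possible.
\end{remark}

\section{The Number of Equations}\label{sec:number}
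In this section, we first evaluate the width and then show that it is a lower bound.

\subsection{Bounds on the Width}
Call an interval $I\subseteq[N]$ \emph{layered} if every nonempty subinterval $[i:j]\subseteq I$ contains an index $k$ with $\cG_k\supseteq\cG_i\cup\dots\cup\cG_j$. This holds, for example, if the regions $\cG_i$, $i\in I$, are pairwise comparable under inclusion.

\begin{mythm}\label{thm:width}
The width has the following properties.
\begin{itemize}
\item[(a)] If $[N]$ is partitioned into $P$ layered intervals, then $w\le(1+N/P)^{P-1}$.
\item[(b)] $w=1$ if and only if $[N]$ is layered.
\item[(c)] $w\le\binom N{\lfloor N/2\rfloor}$. Equality holds if, for every $i$, some point violates $\cG_i$ and no other safe region.
\item[(d)] If $N=2m+1\ge3$ and the safe regions alternate between two incomparable sets, then $w\ge\binom m{\lfloor m/2\rfloor}$.
\end{itemize}
\end{mythm}
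\begin{proof}
(a) Let $I$ be layered, $S$ proper, $j\in S\cap I$, and $i\in I$ with $i\le j$. We claim that $\{i\}\preceq S$. Take $k\in[i:j]$ with the largest safe region. Every $K\in\cK$ that contains $k$ contains all of $[i:j]$. Hence any part of a run that stays in $[i:j]$ can be replaced by waiting at $k$. Write $S=\{1\}\cdot\sigma$. A run on $\sigma$ from $1$ to $j$ passes through $k$ and can wait there, so $k\in S$. A run from $i$ to $N+1$ also passes through $k$, and its initial part can be replaced by waiting at $k$. So $\{i\}\preceq\{k\}\preceq S$.

A word is accepted from a set exactly when it is accepted from one of its elements. Therefore
\begin{equation}\label{eq:normal}
S\sim\bigcup_{I:\ S\cap I\ne\emptyset}[\min I:\max(S\cap I)],
\end{equation}
where $I$ ranges over the partition. Each $I$ contributes one of its $|I|+1$ initial segments. Two sets with the same segments in all intervals except a fixed longest one are comparable. So $w$ is at most the product of $|I|+1$ over the other $P-1$ intervals. Their average length is at most $N/P$, and the inequality of arithmetic and geometric means gives (a).

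(b) Sufficiency is the case $P=1$. Suppose that $[N]$ is not layered, and let $[i:j]$ be a shortest interval without a largest safe region. Both $[i:j-1]$ and $[i+1:j]$ have one. If the largest region of either interval had an index in their intersection, the largest region of the other would be largest in $[i:j]$. So these regions are $\cG_i$ and $\cG_j$, and they are incomparable. Points of $\cG_i\setminus\cG_j$ and $\cG_j\setminus\cG_i$ give $K,K'\in\cK$ with
\[
K\cap[i:j]=[i+1:j],\qquad K'\cap[i:j]=[i:j-1].
\]
The sets $S=[i]$ and $S'=[j]\setminus K'$ are proper. The word $K\tl_i\cdots\tl_N$ is accepted from $S$ but not from $S'$, since $S'\setminus K\subseteq[i-1]$. The word $\tl_j\cdots\tl_N$ is accepted from $S'$ but not from $S$. Thus $w\ge2$.

(c) By \eqref{eq:mono}, an antichain for $\preceq$ is an antichain for inclusion, so Sperner's theorem gives the bound. Suppose that $\cK$ contains all singletons. Every nonempty subset of $[N]$ is proper, since it arises from $\{1\}\cdot\tl_1\cdots\tl_{N-1}=[N]$ by deletions. The word that deletes all stages in $[N]\setminus\{i\}$ and then reads $\tl_i\cdots\tl_N$ is accepted from $S\subseteq[N]$ exactly when $i\in S$. So $\preceq$ is inclusion on proper sets, and equality follows.

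(d) The set $O$ of odd stages and the set $E$ of even stages in $[N]$ belong to $\cK$. Let $J$ be a nonempty subset of $\{3,5,\dots,N\}$. Starting from $[N]$, read $O$, then $\tl_{i-1}$ for $i\in J$, then $E$. The result is $J$, so $J$ is proper. For odd $i$, the word $\tl_i\,O\,\tl_{i+1}\cdots\tl_N$ is accepted from $J$ exactly when $i\in J$. The sets $J$ of size $\lceil m/2\rceil$ therefore form an antichain.
\end{proof}

In the layered case, the single equation can be written explicitly.

\begin{mycor}\label{cor:one}
Suppose that $[N]$ is layered, and put $\cT_0=\cG_0=\emptyset$. Then $\MRA(t)=\{x\mid v(x,t)=N\}$, where $v:Z\to[0:N]$ is the least supersolution of
\begin{equation}\label{eq:single}
\max\big\{\partial_t\tilde v+H(z,\nabla_x\tilde v),\ \mathbf 1_{\cT_{N-v}\cap\cG_{N-v}}(z)\big\}=0,
\end{equation}
with floor $\ell(z,y)=\min\{j\in[y:N]\mid j=N\text{ or }z\in\cG_{N-j}\}$.
\end{mycor}
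\begin{proof}
By \eqref{eq:normal}, each proper set $S$ is equivalent to $[\max S]$. The word $\tl_i\cdots\tl_N$ separates $[i]$ from $[i-1]$. So we can take $S_{1,j}=[N+1-j]$ for $j\in[N]$, and then $j(\{1\})=N$. Substitution gives the stated floor and $R_1(z,y)=y+\mathbf 1_{\cT_{N-y}\cap\cG_{N-y}}(z)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

In \eqref{eq:single}, the value of the unknown selects the active target. If all safe regions equal $\cG$, then $v$ vanishes outside $\cG$, and inside $\cG$ the differential inequality is the ordinary one for $v$.

\subsection{Optimality of the Width}
The width ignores the position of the targets, so a lower bound requires a nondegeneracy condition.

\begin{assumption}\label{as:hub}
The regions are time-invariant. There is a point $\bar x$ that lies in all safe regions and in no target. For every letter $\lambda$, there is a smooth arc $\pi_\lambda:[0,1]\to\R^n$ starting at $\bar x$ such that:
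\begin{itemize}
\item $\pi_{\tl_i}$ stays in all safe regions, meets $\cT_i$, and meets no other target;
\item $\pi_K$ meets no target, and it leaves $\cG_i$ exactly when $i\in K$.
\end{itemize}
\end{assumption}

For example, let $n\ge2$ and take finitely many disjoint closed balls. Let the targets be the interiors of $N$ of them, and regard the others as obstacles. The assumption holds whenever each $\cG_i$ is the complement of a union of obstacles.

We consider \emph{extended systems}. These are systems of the form \eqref{eq:sys} with state $(x,a,b)\in\R^{n+2}$ and $\cU=\cD=[-1,1]$, where the regions constrain only $x$. Some restriction on the notion of a system of HJ equations is necessary, since one real number can encode finitely many sets. We use the following one, which requires neither continuity nor monotonicity of the coupling.

\begin{mydef}[HJ Representations]\label{def:rep}
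Under Assumption~\ref{as:hub}, an \emph{HJ representation of size $\nu$} assigns to every extended system a map $v:\R^{n+2}\times[0,T]\to[-\infty,\infty]^\nu$ with the following properties. The functions in (H1) and (H2) may depend on the task but not on the system.
\begin{itemize}
\item[(H1)] At time $T$, the value of $v$ is a function of $x$. At time $0$, feasibility is a function of $x$ and the value of $v$.
\item[(H2)] If $g=0$ and $p=0$ on $[t,s]$, then the value of $v$ at the start of a trajectory on $[t,s]$ is a function of its $x$-path and the value of $v$ at its end.
\item[(H3)] Suppose that all trajectories from a point at time $t$ keep $x=\bar x$ on $[t,s]$. If $p=0$ on $[t,s]$, then each component of $v$ at that point is the supremum of its values over the points reachable at time $s$. If $g=0$ on $[t,s]$, it is the infimum.
\end{itemize}
\end{mydef}

Property (H2) expresses that the coupling is pointwise. Property (H3) is the one-player dynamic programming principle for $\partial_tv_c+H(z,\nabla v_c)=0$. It is required only while $x$ rests at $\bar x$.

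For a path $\pi$, let $S\cdot\pi=\{j\mid\rho_{S,j}(\pi)>0\}$. By \eqref{eq:concat}, we have $S\cdot(\pi\xi)=(S\cdot\pi)\cdot\xi$.

\begin{mypro}\label{prop:rep}
Under Assumption~\ref{as:hub}, the least supersolution of \eqref{eq:HJ} is an HJ representation of size $w$.
\end{mypro}
\begin{proof}
The two additional variables do not change $\cK$, so the same chains serve all extended systems. Property (H1) is clear. Let $S\in\cS$, and let $\pi$ be the $x$-path on $[t,s]$ in (H2) or (H3). For small $r$, Lemma~\ref{lem:sample} shows that $\pi$ acts on $S$ as its sampled word does, so $S\cdot\pi\in\cS$. By \eqref{eq:concat}, there is $\mu>0$ such that every continuation $\xi$ satisfies
\begin{equation}\label{eq:sandwich}
\min\{\mu,\rho_{S\cdot\pi}(\xi)\}\le\rho_S(\pi\xi)\le\rho_{S\cdot\pi}(\xi).
\end{equation}
In (H2), it follows that $v^\star$ marks $S$ at the start if and only if it marks $S\cdot\pi$ at the end. This determines $v^\star$ at the start.

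In (H3), we have $S\cdot\pi=S$. The disturbance may choose its strategy on $[s,T]$ according to the point reached at time $s$. If $p=0$, then \eqref{eq:sandwich} shows that $V_S>0$ at the start if and only if $V_S>0$ at some reachable point. If $g=0$, it shows that $V_S>0$ at the start if and only if $V_S$ has a positive infimum over the reachable set. This set is compact because the dynamics are affine in $d\in[-1,1]$. So the last condition means that $V_S>0$ at all reachable points. Now (H3) follows from \eqref{eq:marks}.
\end{proof}

In the systems below, a player chooses from an interval and cannot be confined to finitely many options. The next lemma fills the gaps between the options.

\begin{mylem}\label{lem:loops}
Under Assumption~\ref{as:hub}, let $\sigma_1,\dots,\sigma_m$ be words, with $m\ge1$. There are a smooth map $Y:\R\times[0,1]\to\R^n$, closed intervals $I_1,\dots,I_m$ covering $\R$, and points $b_1,\dots,b_m\in[-1,1]$ with the following properties.
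\begin{itemize}
\item[(a)] All derivatives of $Y$ are bounded, and $Y(b,s)=\bar x$ for $s$ near $0$ or $1$, uniformly in $b$.
\item[(b)] $S\cdot Y(b_j,\cdot)=S\cdot\sigma_j$ for all $S$.
\item[(c)] If $b\in I_j$ and $S\neq\emptyset$, then $S\cdot Y(b,\cdot)$ contains $N+1$ or includes $S\cdot\sigma_j$.
\end{itemize}
\end{mylem}
\begin{proof}
Fix a smooth function $\beta:[0,1]\to[0,1]$ that vanishes near both endpoints and attains $1$. The excursion of depth $\theta\in[0,1]$ for a letter $\lambda$ is $s\mapsto\pi_\lambda(\theta\beta(s))$. At depth $1$ it acts as $\lambda$, and at depth $0$ it acts as the identity. An excursion for $\tl_i$ deletes no stage, whatever its depth. The loop of depth $\theta$ for a word is the concatenation of the excursions for its letters. It is constant for the empty word.

Split $[-1,1]$ into $m$ intervals of equal length. On the $j$-th, let $(\theta_1(b),\theta_2(b))$ move smoothly along two sides of the unit square, from $(1,0)$ through $(1,1)$ to $(0,1)$ and back. It pauses at each corner and near both ends of the interval. On $[0,1/2]$, let $Y(b,\cdot)$ be the loop of depth $\theta_1(b)$ for $\tl_1\cdots\tl_N$. On $[1/2,1]$, let it be the loop of depth $\theta_2(b)$ for $\sigma_j$.

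At $(1,0)$ this path does not depend on $j$. So $Y$ is smooth and extends to $|b|>1$ independently of $b$. Extending the two outer intervals to half-lines gives the $I_j$, and (a) holds. For (b), take $b_j$ at the corner $(0,1)$. For (c), note that either $\theta_1=1$ and the first loop completes the task, or $\theta_2=1$ and the second loop acts as $\sigma_j$ on a superset of $S$.
\end{proof}

A deterministic controller \emph{has $\nu$ modes} if, at each decision instant, its subsequent behavior depends on the past only through the time, the state, and a variable with $\nu$ possible values. The decision instants are either all times or the points of a fixed grid with steps at most $T/12$.

\begin{mythm}\label{thm:lower}
Consider an MRA task with open regions and width $w$ that satisfies Assumption~\ref{as:hub}.
\begin{itemize}
\item[(a)] The least size of an HJ representation is $w$.
\item[(b)] There are an extended system and a feasible initial state from which no controller with fewer than $w$ modes completes the task under all disturbances.
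\end{itemize}
\end{mythm}
\begin{proof}
If $w=1$, then (b) is vacuous. Part (a) then follows from Proposition~\ref{prop:rep}, since $x=\bar x$ is feasible for some systems and not for others. So let $w\ge2$, and rescale time so that $T=6$.

\emph{Step 1: the final phases.} Take an antichain of proper sets $Q^i=\{1\}\cdot\sigma_i$, $i\in[w]$. For $i\ne j$, let $\sigma_{ji}$ be a word accepted from $Q^j$ and not from $Q^i$. Apply Lemma~\ref{lem:loops} to $(\sigma_i)_{i\in[w]}$ to obtain $Y_0$, with intervals $I_i$ and points $b_i$. For each $j$, apply it to $(\sigma_{ji})_{i\ne j}$ to obtain $Y_j$. Let $\chi_1,\dots,\chi_w:\R\to[0,1]$ be smooth functions that attain $1$ and have disjoint compact supports in $(-1,1)$. For $J\subseteq[w]$, define
\[
X_J(a,b,s)=\bar x+\sum_{j\in J}\big(Y_j(b,\chi_j(a)s)-\bar x\big).
\]
Let $\psi\ge0$ be smooth and $1$-periodic, with $\int_0^1\psi=1$ and $\psi=0$ within distance $1/4$ of the integers. On $[3,6]$, use the dynamics
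\begin{equation}\label{eq:tail}
\dot a=\psi(t)u\ \text{ on }[3,4],\qquad\dot b=3\psi(t)d\ \text{ on }[4,5],\qquad\dot x=\partial_sX_J(a,b,t-5)\ \text{ on }[5,6].
\end{equation}
Here and below, derivatives that are not listed are zero. All the resulting systems satisfy the assumptions on \eqref{eq:sys}. From a state $(\bar x,0,b)$ with $|b|\le2$ at time $3$, the controller can choose any $a(4)\in[-1,1]$, and the disturbance can then choose any $b(5)\in[-1,1]$. We record two facts.
\begin{itemize}
\item[(F1)] If $i\in J$ and $\chi_i(a(4))=1$, then the remaining path completes the task from $Q^i$ for every $b(5)$. This follows from Lemma~\ref{lem:loops}(c) for $Y_i$.
\item[(F2)] If $i\notin J$ or $\chi_i(a(4))=0$, then for some $b(5)\in[-1,1]$ the remaining path does not complete the task from $Q^i$. Indeed, either $x$ rests at $\bar x$, or $\chi_j(a(4))>0$ for one $j\in J\setminus\{i\}$. In the second case, choose $b(5)$ so that $Y_j(b(5),\cdot)$ acts as $\sigma_{ji}$. The remaining path is a reparametrized initial part of this loop, which does not complete the task from $Q^i$.
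\end{itemize}

\emph{Step 2: equations.} By Proposition~\ref{prop:rep}, it remains to exclude a representation of size $\nu<w$. Let $\Sigma(i,J)$ be the system with $\dot x=\partial_sY_0(b_i,t-1)$ on $[1,2]$, no other motion on $[0,3]$, and dynamics \eqref{eq:tail} afterwards. Start it at $(\bar x,0,0)$. The set of stages at time $3$ is $Q^i$. By (F1) and (F2), the initial state is feasible if and only if $i\in J$. The margin in (F1) is uniform because it is continuous in $b(5)$, which ranges over a compact set.

By (H1) and (H2), the value of $v$ at $(\bar x,a,b,5)$ depends only on the path $X_J(a,b,\cdot)$. By (H3), its value at $(\bar x,a,0,4)$ is the componentwise infimum of these values over $b\in[-3,3]$. If $\chi_j(a)>0$ for some $j\in J$, this is a vector $y(a)$ that does not depend on $i$ or $J$. For all other $a$, including $a=1$, it is a fixed vector $y^0$. Let $y^j=\sup\{y(a)\mid\chi_j(a)>0\}$. By (H3) again,
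\[
v(\bar x,0,0,3)=\max\Big\{y^0,\ \max_{j\in J}y^j\Big\}\qquad\text{componentwise.}
\]
For each of the $\nu$ components, select an index $j\in[w]$ at which that component of $y^j$ is largest. Some index $i$ is never selected. Then $\Sigma(i,[w])$ and $\Sigma(i,[w]\setminus\{i\})$ have the same value of $v$ at $(\bar x,0,0,3)$. By (H2), they have the same value at the initial point. This point is feasible for only one of them, which contradicts (H1).

\emph{Step 3: modes.} Use \eqref{eq:tail} with $J=[w]$, preceded by
\[
\dot b=\psi(t)d\ \text{ on }[0,1]\cup[2,3],\qquad\dot x=\partial_sY_0(b,t-1)\ \text{ on }[1,2].
\]
The state $(\bar x,0,0)$ is feasible. To see this, let the controller pick $i$ with $b(1)\in I_i$ and steer $a$ to a fixed point where $\chi_i=1$. By Lemma~\ref{lem:loops}(c) and (F1), the task is completed. For each $i$, the pair $(b(1),b(5))$ lies in the compact set $(I_i\cap[-1,1])\times[-5,5]$, on which the margin is continuous and positive. So the margin is uniform.

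For each $i$, take a disturbance with $b(1)=b_i$ and $b(3)=0$ that vanishes on $[11/4,4]$. Throughout $[11/4,13/4]$, the state is $(\bar x,0,0)$ and the set of stages is $Q^i$. This interval contains a decision instant. With fewer than $w$ modes, two indices $i\ne i'$ give the same mode at that instant, and hence the same $a(4)$. At least one of $\chi_i(a(4))$ and $\chi_{i'}(a(4))$ is zero. By (F2), the corresponding disturbance can be continued so that the task fails.
\end{proof}

\section{Case Studies}\label{sec:cases}
We apply the results to three families of tasks. The conclusions are analytical, and we report no simulations.

\subsection{Common or Increasing Safe Regions}
The double integrator, spacecraft and unicycle examples of \cite{CLY} each use one safe region for all stages. In the single integrator example, the first safe region is contained in the second. Thus $w=1$ in all four. With open regions, each is solved by the single equation \eqref{eq:single} and by a sampled feedback without memory. With a common safe region, this remains true however many targets are added.

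\subsection{Pick-Up and Delivery}
Suppose that a robot alternately collects and delivers loads, and must keep a larger clearance when loaded. The safe regions then alternate between two nested sets. Each pick-up tightens the constraint, so the hypothesis of \cite{HSH} fails. Counter-Example~1 of \cite{HSH}, in which the cascade gives the wrong answer, has this form with $N=2$. Nevertheless $[N]$ is layered, and Corollary~\ref{cor:one} gives the exact feasible set with one equation for every $N$.

\subsection{Stage-Dependent Obstacles}
Take $2N$ disjoint closed discs in the plane. Let the targets be the interiors of $N$ of them, and let $\cG_i$ exclude only the $i$-th of the others. By Theorems~\ref{thm:width}(c) and~\ref{thm:lower}, the least size of an HJ representation is $\binom N{\lfloor N/2\rfloor}$. This is $6$ for $N=4$ and $252$ for $N=10$.

Two obstacles already force exponential growth. If one disc is forbidden in odd stages and another in even stages, then Theorem~\ref{thm:width}(d) applies. By contrast, if the odd stages forbid both discs, the safe regions are nested and one equation suffices.

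\section{Conclusion}\label{sec:con}
We characterized the feasible set of an MRA task with arbitrary open regions, in the sense of a positive margin, by $w$ coupled scalar HJ equations. We also constructed a sampled controller with $w$ modes. The width $w$ ranges from $1$ to $\binom N{\lfloor N/2\rfloor}$. Under Assumption~\ref{as:hub}, it is optimal for HJ representations and for controller modes, in the worst case over extended systems. A particular system may need less. Our functions are integer-valued and describe one margin level at a time, so high-order level set solvers do not apply to them directly. Designing accurate spatial discretizations that preserve the saving is a natural next step.

\end{document}
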